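# When can social herding sustain cooperation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents who choose a strategy for a Prisoner's Dilemma at random places and times in $\mathbb R^d$, $d\ge2$. With probability $1-\zeta$ an agent plays the best response and defects. With probability $\zeta$ it responds to a sample of recent decisions, drawn with an isotropic Lipschitz kernel of finite range. We call the response *conformist* if it is a mixture of monotone voting rules that treat both strategies alike. In a well-mixed population, strong conformity keeps cooperators in the majority for all $\zeta$ near 1. We prove that in our spatial model conformity never does so: cooperation dies out in every bounded region, for every conformist response, every density of agents and every $\zeta<1$. No scaling limit or reversibility is assumed. For the two-parameter responses of Schweitzer, Mavrodiev and Tessone this leads to an exact classification. Cooperation persists for some density and some $\zeta<1$ if and only if $\alpha_1>1/4$ or $\alpha_2>1/2$. The proof uses the symmetries of continuous space and does not cover lattices.

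*Keywords: Prisoner's Dilemma, conformity, nonlinear voter model, bistability, sharp thresholds*

## 1 Introduction

*Cooperation* is strictly dominated in the one-shot Prisoner's Dilemma, so it can last only if some decisions ignore payoffs. Schweitzer, Mavrodiev and Tessone [1] proposed to mix best responses with *social herding*, a response to observed frequencies alone. They showed that linear herding fails, and found by simulation and mean-field theory that some nonlinear responses succeed. This raises the question of which responses can work at all.

The natural candidate is *conformity*, the tendency to follow the majority [2]. In a well-mixed population it does protect a dominated strategy that is already common [3]. In space one expects the opposite. Conformity gives a flat boundary between the strategies no preferred direction, so the slightest payoff advantage should let a large domain of defectors grow [4, 5]. Rigorous results on this prediction are of three kinds:

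- *Deterministic rules with rare errors.* Toom [6] showed that consensus under a monotone rule is stable exactly if the rule erases finite islands. His north-east majority rule shows that the prediction can fail without spatial symmetry. Sufficient conditions for stability under asynchronous updates are given in [7].
- *Ising dynamics.* Here detailed balance reduces the question to the uniqueness of the Gibbs state in an external field [8]. Biased tie-breaking at zero temperature is studied in [9].
- *Limits that lead to a differential equation.* These include fast stirring [10], weak perturbations of the voter model [11], and rescaled models of hybrid zones [12]. Such methods fix the advantage first, or tie it to the scaling parameter. They do not reach arbitrarily small advantages in one fixed system.

In this paper we prove the prediction for all conformist responses in an isotropic model in continuous space. The dynamics is irreversible, its intrinsic noise may be strong, and the advantage of defection may be arbitrarily small. We know of no earlier result of this kind.

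The proof combines two observations. First, a small payoff advantage outweighs any sufficiently slow deformation of space and time, including a half turn of the distant past. Second, under conformity two disjoint groups of cooperators have disjoint descendants. A half turn exchanges two complementary half-spaces, so neither can win a given place with probability much above one half, *even given all recent randomness*. We amplify this bound until it yields extinction.

The amplification borrows from percolation theory. Trading one parameter against another goes back to [13], and discretizing a Poisson model to obtain a sharp threshold follows [14]. Influences are compared under translations in [15], and decision trees are used in a related way in [16, 17].

## 2 Basic Model

### 2.1 Decisions in space and time

Decisions are made at the points $z=(x,t)$ of a Poisson process of intensity $\lambda>0$ on $\mathbb R^d\times\mathbb R$, where $d\ge2$. The strategies chosen at times $t\le0$ form the initial condition.

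An earlier decision $w$ is visible from $z$ with weight $K(z-w)\ge0$. We assume that $K(x,\tau)$ is Lipschitz, depends on $x$ only through $|x|$, and vanishes unless $|x|\le1$ and $1\le\tau\le2$. We also assume $K(0,\tau)>0$ for some $\tau$.

Fix $\kappa>0$, which may be arbitrarily small. The agent at $z$ makes $m$ independent observations. Each finds $w$ with probability
$$\frac{K(z-w)}{\max\{\kappa,\ \sum_{w'}K(z-w')\}}.$$
If the total weight is below $\kappa$, an observation may find nobody, and it then counts as an observed defection. For large $\lambda$ this is exponentially rare. We write $q(z)$ for the probability that one observation finds a cooperator.

With probability $1-\zeta$ the agent defects. Otherwise it cooperates with probability $p_k$, where $k$ is the number of cooperators observed. Given the past, it therefore cooperates with probability $\zeta g(q(z))$, where
$$g(q)=\sum_{k=0}^m\binom mk q^k(1-q)^{m-k}p_k .$$

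### 2.2 Specifying the herding response

A *voting rule* is a nondecreasing map $\Phi:\{0,1\}^m\to\{0,1\}$ whose output is reversed when all its inputs are reversed. We call $g$ *conformist* if $g(q)$ is the probability that a random voting rule returns 1 on independent Bernoulli$(q)$ inputs. Linear imitation, majority rule with fair ties, and all their mixtures are conformist. A conformist $g$ is nondecreasing and Lipschitz, and
$$g(0)=0,\qquad g(q)+g(1-q)=1,\qquad g(rq)\ge r^m g(q)\quad(0\le r\le1).\tag{1}$$

The responses of [1] have $m=4$ and
$$(p_0,\dots,p_4)=(0,\ \alpha_1,\ \alpha_2,\ 1-\alpha_1,\ 1),\qquad \alpha_1,\alpha_2\in[0,1].\tag{2}$$
Here $\alpha_2$ is the probability of cooperating in a tie, as in the mean-field equation and conclusions of [1]. Their table of rates agrees with this convention at $\alpha_2=1/2$.

For $\alpha_1\le1/4$ and $\alpha_2=1/2$, response (2) is conformist. The agent copies its first observation with probability $4\alpha_1$, and otherwise follows the majority of its first three.

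## 3 Results for Conformist Herding

**Theorem 1.** *In the model of Sect. 2.1, let $g$ be bounded above by a conformist response. Then for all $\lambda>0$, $\kappa>0$, $\zeta<1$ and every initial condition, almost surely each bounded subset of $\mathbb R^d$ contains only finitely many cooperative decisions at positive times.*

By monotone coupling we may assume that $g$ is conformist and $\zeta>0$. Fix $\delta>0$ with
$$\zeta e^{12\delta}(1+12\delta)<1,$$
and put $\beta=1-e^{-\delta}$.

Throughout, $T$ is large, and a quantity is *negligible* if it is $O(T^{-A})$ for every $A$. Constants $c,C>0$ may depend on the model, but on $K$ only through its Lipschitz constant. We write $B(R)$ for the ball of radius $R$ about the origin of $\mathbb R^d$.

### 3.1 A family of comparison processes

Put $\eta=(\log\log T)^{1/4}/\log T$. For $0\le s\le6\delta$, let $K_s^+(z)$ and $K_s^-(z)$ be the maximum and minimum of $K$ on the space-time ball of radius $s\eta$ about $z$. Define
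$$q^s(z)=\frac{S^+}{\max\{\kappa,S^++S^-\}},\qquad S^+=\sum_{w\text{ coop.}}K_s^+(z-w),\qquad S^-=\sum_{w\text{ def.}}K_s^-(z-w).$$
In the process $X^s$, cooperators and defectors appear at $z$ with respective intensities $a_s(q^s(z))$ and $b_s(q^s(z))$, where
$$a_s(q)=\zeta\lambda e^{s}\big(g(q)+\iota s\big),\qquad b_s(q)=\lambda e^{-s}-a_s(q).$$
We take $\iota=1$ in Sect. 3.3 and $\iota=0$ in Sect. 3.4. In either case $X^0$ is the original model. For $\varepsilon\ge0$,
$$a_s\le e^{-\varepsilon}a_{s+\varepsilon},\qquad b_s\ge e^{\varepsilon}b_{s+\varepsilon}.\tag{3}$$

We construct $X^s$ from two independent unit Poisson processes on $\mathbb R^{d+1}\times[0,\lambda]$, called the *noise*. A point $(z,u)$ of the first gives a cooperator if $u\le a_s(q^s(z))$. A point of the second gives a defector if $u\le b_s(q^s(z))$.

Write $\xi\le\xi'$ if $\xi'$ arises from $\xi$ by adding cooperators and deleting defectors. The process is increasing in its initial condition, in $s$ and in the first Poisson process, and decreasing in the second. A decision at $(x,t)$ depends only on the *cone* $\{(y,t'):|y-x|\le4(t-t')\}$.

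Since $a_s+b_s$ is constant, we can equally draw Poisson positions of intensity $\lambda e^{-s}$ first and assign the strategies afterwards. Outside an event of negligible probability, every space-time ball of radius 5 within distance $T^2$ of the origin contains at most $\log T/\sqrt{\log\log T}$ positions. We then call the positions *regular*. For regular positions, replacing $K_s^-$ by $K_s^+$ changes $S^-$ by $o(1)$. Hence
$$q^s\le(1+o(1))\,q^{+}\tag{4}$$
in that region, where $q^+$ is computed with the single kernel $K^+_s$ for both strategies.

We need two more conventions.

*Prescribed positions.* In a time slab we may fix the positions and let each cooperate if an independent uniform variable is at most $a_s(q^s)/\lambda$. For Poisson positions of intensity $\lambda$, this gives $X^0$ when $s=0$, and a process below $X^s$ when $s>0$.

*Starting from a half-space $H$.* This means that for $0<t\le3$ we replace $q^s(x,t)$ by $\mathbf 1_H(x)$. Earlier decisions then play no role.

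Let $O_\theta$ be the rotation by $\theta$ in the $(x_1,x_2)$-plane. Consider maps
$$\Psi(x,t)=(O_{\theta(t)}x,\ t)+v(t),\qquad v(t)\in\mathbb R^{d+1}.$$
We call $\Psi$ *slow* on a cone if, for $(x,t)$ in the cone and $0\le t-t'\le4$,
$$|v(t)-v(t')|+|x|\,|\theta(t)-\theta(t')|\le C(t-t')/\log T .$$

**Lemma 1.** *Let $\Psi$ be slow on a cone, and equal to a fixed spatial isometry up to time $t_0$. Run $X^s$ from a configuration $\xi$ at time $t_0$, and $X^{s+\delta}$ from $\Psi\xi$. They can be coupled so that $\Psi X^s\le X^{s+\delta}$ on the image of the cone.*

*If $\Psi$ is the identity, the same holds after $t_0$ when the points of the second initial configuration are displaced by at most $\delta\eta$. Slabs with prescribed positions are allowed where $\Psi$ is the identity.*

*Proof.* Let $z,w$ be within interaction range before or after applying $\Psi$. Then $\Psi z-\Psi w$ is within $C/\log T\le\delta\eta$ of a spatial rotation of $z-w$. By isotropy,
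$$K_s^+(z-w)\le K^+_{s+\delta}(\Psi z-\Psi w),\qquad K_s^-(z-w)\ge K^-_{s+\delta}(\Psi z-\Psi w).$$
The same inequalities hold for displaced initial points. So if the order holds up to some time, then $q^s(z)\le q^{s+\delta}(\Psi z)$ during the next half unit of time. The Jacobian of $\Psi$ lies in $[e^{-\delta},e^{\delta}]$. By (3), the two pairs of intensities are therefore ordered as required. Induction completes the proof. ∎

### 3.2 Inequalities for the noise

We use three published results. In (a), $D_zf$ is the change in $f$ when a point $z$ is added.

**(a)** [18, Ch. 18–20]. For a bounded function $f$ of a Poisson process with finite intensity measure, $\operatorname{Var}f\le\int\mathbb E(D_zf)^2\,dz$. If the intensity is multiplied by $e^{\varepsilon}$, the derivative of $\mathbb Ef$ at $\varepsilon=0$ is $\int\mathbb ED_zf\,dz$. Let $\omega'$ arise from $\omega$ by deleting each point with probability $\beta$ and adding an independent process of $\beta$ times the intensity. Then
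$$\operatorname{Cov}(f(\omega),f(\omega'))\le(1-\beta)\operatorname{Var}f.$$
This spectral gap bound tensorizes, so $\omega$ may include further independent variables, each resampled with probability $\beta$.

**(b)** [19], and [20] for unequal parameters. Let an event $F$ depend on finitely many independent Bernoulli variables with parameters $\pi_i\in[p,1/2]$. Put $I_i=\pi_i\,\mathbb P(i\text{ is pivotal for }F)$. Then
$$\mathbb P(F)\mathbb P(F^c)\le C\log(2/p)\sum_i\frac{I_i}{\log(1/I_i)}.$$

**(c)** [21], see also [16]. Let $f,f'$ be $\{0,1\}$-valued functions of finitely many independent variables. Suppose an algorithm determines $f'$ by querying variables one at a time, and queries variable $i$ with probability $r_i$. Then
$$|\operatorname{Cov}(f,f')|\le\sum_ir_i\,\mathbb P(\text{resampling variable }i\text{ changes }f).$$

**Lemma 2.** *Let $u^s$ be the probability of an increasing local event when parameter $s$ is used in a given time window, with everything outside the window fixed. If $s\ge\delta$, then*
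$$u^0\le u^s\big(1-\beta(1-u^s)\big).$$

*Proof.* Resample the noise of the window as in (a). Keep the cooperator points common to $\omega$ and $\omega'$, and the defector points of either. At prescribed positions keep the larger uniform variable.

The resulting process lies below those driven by $\omega$ and by $\omega'$. Its intensities are $(1-\beta)a_s\ge a_0$ and $(1+\beta)b_s\le b_0$, and a prescribed position cooperates with probability at least $a_0/\lambda$. So it dominates the process with parameter 0. If $f$ is the indicator of the event, then
$$u^0\le\mathbb E f(\omega)f(\omega')\le(u^s)^2+(1-\beta)u^s(1-u^s).\qquad∎$$

**Lemma 3.** *Consider independent Bernoulli variables with parameters in $[p,1/2]$. Let $\vartheta$ be a shift of the indices that preserves their law and has no finite orbits. Let $E$ depend on finitely many variables, and put $F=\bigcup_{k=0}^{n-1}\vartheta^kE$. For large $n$,*
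$$\sum_iI_i(F)\ge c\,\frac{\log n}{\log(2/p)}\,\mathbb P(F)\mathbb P(F^c).$$

*Proof.* The events $\vartheta^kE\setminus\bigcup_{0\le l<k}\vartheta^lE$, for $0\le k\le n$, are disjoint. By stationarity each has probability at least $\mathbb P(\vartheta F\setminus F)$. Hence $\mathbb P(F\triangle\vartheta^kF)\le2k/n$.

For any two events, $|I_i(F)-I_i(F')|\le\mathbb P(F\triangle F')$. It follows that $I_i(F)\le I_{\vartheta^ki}(F)+2k/n$. Averaging over $0\le k<\lceil\sqrt n\rceil$ gives
$$\max_iI_i\le\frac{I+2}{\sqrt n},\qquad I=\sum_iI_i.$$
If $I\ge n^{1/4}$, the claim is clear. Otherwise $\max_iI_i\le3n^{-1/4}$, and (b) gives the claim. ∎

### 3.3 Cooperators become rare at a flat boundary

Let $H=\{x_1<0\}$ and $\rho=\exp(-\sqrt{\log T})$.

**Proposition 1.** *For $X^0$ started from $H$ and all large $T$, we have $\mathbb E\,q(0,T)\le\rho$.*

*Proof.* Take $\iota=1$. Put $N=\lceil T^{1/4}\rceil$, $M=\lceil\log^2T\rceil$, and $t_j=\lfloor T\rfloor-jN$ for $1\le j\le M$.

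Call it a *success* if an observation made at $(0,T)$ finds a cooperator. Let $P_j$ be the success probability when the parameter is $2\delta$ up to time $t_j$ and 0 afterwards. Since $\mathbb Eq(0,T)\le P_M$, it suffices to prove
$$P_{j+1}\le(1-\beta/4)P_j+C\exp(-c\log T/\log\log T).\tag{5}$$

*Step 1: fixing the recent randomness.* After $t_j$ we run the original model with explicit observations and voting rules. Let $\nu$ consist of

- all positions after time $t_j-3$, drawn with intensity $\lambda$;
- for each decision after $t_j$, whom it observes, its voting rule, and whether it herds;
- whom the final observation finds.

Given $\nu$, success is an increasing function of the strategies in the slab $(t_j-3,t_j]$.

A voting rule cannot return 1 on two inputs with disjoint supports. So two assignments of strategies with disjoint sets of cooperators in this slab keep disjoint sets of cooperators afterwards. In particular, *they cannot both succeed*.

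Let $u^s(\nu,\xi)$ be the success probability given $\nu$ and the configuration $\xi$ up to $t_{j+1}$. Here parameter $s$ is used in $(t_{j+1},t_j]$, with prescribed positions in the slab. Put $h^s_H(\nu)=\mathbb E\,u^s(\nu,X^s)$, averaging over $X^s$ started from $H$. Then
$$\mathbb E\,u^{2\delta}(\nu,X^{2\delta})\le P_j,\qquad\mathbb E\,u^{0}(\nu,X^{2\delta})=P_{j+1}.\tag{6}$$

*Step 2: the half turn.* Run two copies of $X^{6\delta}$ on the same positions, one from $H$ and one from $-H$. Suppose the positions are regular and the two sets of cooperators have so far been disjoint in the cone of $(0,T)$.

By (4), the two frequencies at the next decision in this cone sum to at most $1+o(1)$. By (1), its two probabilities of cooperating sum to at most
$$\zeta e^{12\delta}(1+12\delta+o(1))<1.$$
This also holds at the prescribed positions. We can therefore keep the sets disjoint up to $t_j$. Step 1 gives
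$$h_H^{6\delta}(\nu)+h_{-H}^{6\delta}(\nu)\le1+\mathbb P(\text{positions not regular}\mid\nu).$$

Now let $\theta(t)=\pi$ for $t\le T/2$ and $\theta(t)=0$ for $t\ge T-\sqrt T$. In between, put
$$\theta(t)=\pi\,\frac{\log\big((T-t)/\sqrt T\big)}{\log(\sqrt T/2)} .$$
In the cone we have $|x|\le4(T-t)$, so this rotation is slow. It maps $H$ to $-H$ and is the identity after $t_j-3$. Lemma 1 gives $h_H^{5\delta}\le h_{-H}^{6\delta}$, and monotonicity gives $h_H^{5\delta}\le h_H^{6\delta}$.

Thus $h^{5\delta}_H(\nu)\le9/16$, except for a set of $\nu$ of negligible probability. Fix a $\nu$ outside this set. Markov's inequality yields
$$\mathbb P\big(u^{5\delta}(\nu,X^{5\delta})\le3/4\big)\ge1/4.\tag{7}$$

*Step 3: a sharp threshold.* We show that
$$\mathbb P\big(u^{2\delta}(\nu,X^{2\delta})>3/4\big)\le C\exp(-c\log T/\log\log T).\tag{8}$$

Subdivide the unit grid of space-time into cubes of side $\Delta\asymp\eta$ and diameter at most $\delta\eta$. For $|\sigma|\le\delta/2$ define a process $\widehat X^\sigma$, started from $H$, as follows.

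Compute $\widehat q(z)$ as $q^{4\delta}$ after moving $z$ and all decisions to the centers of their cubes. Round $a_{4\delta}(\widehat q)$ and $b_{4\delta}(\widehat q)$ up to multiples of a constant $\varepsilon_0$. Multiply them by $e^{\sigma}$ and $e^{-\sigma}$ respectively, and use the results as intensities.

Because $\iota=1$, both $a_{4\delta}$ and $b_{4\delta}$ are bounded below. We choose $\varepsilon_0$ so that rounding costs a factor of at most $e^{\delta/2}$. By (3) and the induction used for Lemma 1,
$$X^{3\delta}\le\widehat X^\sigma\le X^{5\delta}.$$

Let $\widehat\xi$ be $\widehat X^\sigma$ up to $t_{j+1}$, with its points moved to the centers of their cubes. Put
$$E=\{u^{4\delta}(\nu,\widehat\xi)\le3/4\}.$$
Lemma 1 and (7) give $\mathbb P(E)\ge1/4$ for every $\sigma$. Let $\vartheta$ be the shift by $\Delta e_2$, which preserves $H$. Let $F$ be the union of $\vartheta^kE$ over $0\le k<n=\lceil T^{1/8}\rceil$.

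The configuration $\widehat\xi$ is a monotone function of independent Poisson variables, one for each cube, strategy and rounding level. Their means are $\mu=e^{\pm\sigma}\varepsilon_0\Delta^{d+1}$. The event $F$ involves polynomially many of them. Truncating all variables at $k_0=\lceil\log T\rceil$ therefore changes $\mathbb P(F)$ by a negligible amount.

For such a variable $Z$, we represent $\min(Z,k_0)$ as $\sum_{k\le k_0}\omega_1\cdots\omega_k$. The $\omega_k$ are independent Bernoulli variables with parameters
$$\pi_k=\frac{\mathbb P(Z\ge k)}{\mathbb P(Z\ge k-1)}\in\Big[\frac{\mu e^{-\mu}}k,\frac\mu k\Big]\subset\big[(\log T)^{-C},\tfrac12\big].$$
Moreover,
$$\frac{d\log\pi_k}{d\log\mu}=\mathbb E[Z\mid Z\ge k]-\mathbb E[Z\mid Z\ge k-1]\ge1-\mu\ge\tfrac12 .$$

The event $F$ is decreasing in the cooperator variables and increasing in the defector variables. For the truncated system, Russo's formula and Lemma 3 give
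$$-\frac{d}{d\sigma}\mathbb P(F)\ge c\,\frac{\log T}{\log\log T}\,\mathbb P(F)\mathbb P(F^c).$$
Integrating from $\delta/2$ down to $-\delta/2$, we find that $\mathbb P(F^c)$ at $\sigma=-\delta/2$ obeys the bound in (8).

On $F$ there is a translation $v$ with $|v|\le n$ and $u^{4\delta}(\nu,\widehat\xi+v)\le3/4$. Undoing this translation at constant speed during $(t_{j+1},t_j-3]$ is a slow map. Two applications of Lemma 1 give
$$u^{2\delta}(\nu,X^{2\delta})\le u^{2\delta}(\nu,\widehat X^\sigma)\le u^{3\delta}(\nu,\widehat X^\sigma+v)\le u^{4\delta}(\nu,\widehat\xi+v)\le\tfrac34 .$$
This proves (8).

*Step 4: the gain in one window.* By Lemma 2, $u^0\le(1-\beta/4)u^{2\delta}$ whenever $u^{2\delta}\le3/4$. Together with (6) and (8), this gives (5). ∎

The proof is uniform over isotropic kernels with a common Lipschitz constant. It is unchanged if their support is enlarged by a sufficiently small amount.

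### 3.4 Rare cooperators disappear

A small density does not yet allow the argument to be restarted, because the remaining cooperators might multiply again. We need a region with none. Put $L=T/\log^2T$.

**Proposition 2.** *For all large $T$ there is $T'\in[T,2T-2]$ such that $X^0$, started from $H$, has a cooperator in $B(L/2)\times(T',T'+2]$ with probability at most $\rho^{1/3}$.*

*Proof.* Take $\iota=0$, so that cooperators appear only within range of earlier cooperators.

*Step 1: sparse states.* On regular positions, (1) and (4) show that $X^{4\delta}$ is dominated by the original model with kernel $K^+_{4\delta}$, intensity $\lambda e^{-4\delta}$ and herding level $\zeta e^{9\delta}<1$. We apply Proposition 1 to that model. A translation by at most $L$, spread over a time of order $T$, is slow. Hence, starting from $H$,
$$\mathbb E\,q^{3\delta}(x,t)\le\mathbb E\,q^{4\delta}(0,t)\le C\rho\qquad(|x|\le L,\ T\le t\le2T),\tag{9}$$
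where each frequency is evaluated in its own process.

Put
$$\ell=T/\log^5T,\qquad M=\lceil\log^2T\rceil,\qquad t_j=T+j\ell,\qquad T'=t_{M+1}.$$
Call a configuration $\xi$ at time $t_j$ *sparse* if $X^{3\delta}$, run from $\xi$, has on average at most $\sqrt\rho\,T^{d+1}$ cooperators in $B(L)\times(t_j,2T]$.

Let $\xi_j$ be the state of $X^0$ at $t_j$. By (9), monotonicity and Markov's inequality,
$$\mathbb P(\xi_j\text{ is not sparse})\le C\sqrt\rho .\tag{10}$$

Fix a measurable set $Q\subset B(L/2)\times(T',T'+2]$ of diameter at most 1. Let $V_j^s(\xi)$ be the probability that $Q$ contains a cooperator when $X^s$ is run from $\xi$ at time $t_j$. Put $s_j=3\delta-j\delta/M$. We claim that for $0\le j<M$ and sparse $\xi$,
$$\mathbb E\big[V_{j+1}^{s_{j+1}}(\xi_{j+1})\mid\xi_j=\xi\big]\le(1-\beta/4)\,V_j^{s_j}(\xi).\tag{11}$$

*Step 2: choosing the parameter.* Let $\nu$ now be the noise after $t_{j+1}$. Let $f(y,\nu)$ indicate that $Q$ contains a cooperator when parameter $s$ is used from the state $y$ at time $t_{j+1}$.

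Let $Y$ be $X^s$ run from $\xi$, independently of $\nu$. For $v\in\mathbb R^{d+1}$, let $Y_v$ be the translate $Y-v$, restricted to times up to $t_{j+1}$. Put
$$I(s)=\int\mathbb E\,|D_zf(Y_0,\nu)|\,dz,$$
where the integral runs over both Poisson processes in $\nu$.

By (3) and (a), the increasing function $s\mapsto V_j^s(\xi)$ has derivative at least $I(s)$ almost everywhere. We can therefore fix $s\in[s_{j+1},s_j]$ with
$$I(s)\le(M/\delta)\,V_j^{s_j}(\xi).\tag{12}$$

*Step 3: a randomly shifted copy.* Let $v$ be uniform on $[-\ell',\ell']^{d+1}$, where $\ell'=\ell/\log^2T$. Put $h_v(\nu)=\mathbb E[f(Y_v,\nu)\mid\nu]$, and let $\bar h$ be its average over $v$.

Divide the noise relevant to $Q$ into unit space-time cubes. To determine $f(y,\nu)$, proceed forward in time and query all these cubes that are within distance 10 of a known cooperator.

This does determine $f$. At a point with no cooperator in range, the frequency is zero and no cooperator appears. At any other point, the noise at that point and throughout its range has been queried. So the frequencies and the cooperators are known by induction over half units of time.

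Started from $Y_v$ and driven by $\nu$, the process has the law of $Y-v$. The relevant cubes, enlarged by a constant and shifted by $v$, lie in $B(L)\times(t_j,2T]$, because $M\ell=o(L)$. Since $\xi$ is sparse, the probability of querying any given cube, averaged over $Y$ and $v$, is at most
$$C\sqrt\rho\,(T/\ell')^{d+1}\le\rho^{1/3}.$$
For the same reason, $\mathbb E\bar h\le\rho^{1/3}$.

Apply (c) to $f(Y_0,\cdot)$ and $f(Y'_v,\cdot)$, where $Y'$ is an independent copy of $Y$. By (a), the resampling probabilities for the first function sum, on average, to at most $2I(s)$. Averaging and using (12), we obtain
$$\mathbb E[h_0\bar h]\le\rho^{1/3}\big(V_j^s(\xi)+2I(s)\big)=o(1)\,V_j^{s_j}(\xi).\tag{13}$$

*Step 4: the gain in one window.* Let $u^r(\nu)$ be the conditional mean of $f$ when the window $(t_j,t_{j+1}]$ is run from $\xi$ with parameter $r$. Building up the shift $v$ at constant speed during $(t_j,t_{j+1}-3]$ is a slow map. Since $s\ge2\delta$, Lemma 1 gives $u^\delta\le h_v$ for every $v$ in the cube. Thus $u^\delta\le\min(h_0,\bar h)$.

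Lemma 2 now gives
$$u^0\le(1-\beta/2)h_0+h_0\mathbf 1_{\{\bar h>1/2\}}\le(1-\beta/2)h_0+2h_0\bar h .$$
The left side of (11) is at most $\mathbb Eu^0$, and $\mathbb Eh_0\le V_j^{s_j}(\xi)$. So (13) proves (11).

Iterating (11) shows that
$$\mathbb P(Q\text{ contains a cooperator and }\xi_0,\dots,\xi_{M-1}\text{ are sparse})\le(1-\beta/4)^M,$$
which is negligible. Cover $B(L/2)\times(T',T'+2]$ by $O(T^d)$ such sets and use (10). The total probability is at most $CM\sqrt\rho$ plus a negligible term, and hence at most $\rho^{1/3}$. ∎

### 3.5 The spreading of defection

*Proof of Theorem 1.* Call $B(R)$ *clear* at time $t$ if $B(R)\times(t-2,t]$ contains no cooperator. Suppose this holds for a large $R$. Put $T=R/\log^3R$, and take $L$ and $T'$ as in Proposition 2. During $(t,t+3]$ the frequency $q$ vanishes on $B(R-4)$.

Cover $B(R+L/8)$ by at most $(\log R)^C$ balls $y+B(L/8)$ with $|y|\le R+L/8$. Up to time $t+T'+2$, the decisions in such a ball depend only on the region $y+B(10T)$. If this region lies inside $B(R-4)$, the ball receives no cooperator.

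Otherwise, since $T^2/R=o(L)$, the part of the region outside $B(R-4)$ lies in the half-space
$$H_y=\{x:\ x\cdot y/|y|>R-L/8\}.$$
The decisions in the ball are then dominated by the process started from $H_y$ at time $t$. The center $y$ is outside $H_y$, or inside it at depth at most $L/4$. By Proposition 2, isotropy and monotonicity, the ball is clear at time $t+T'+2$ except with probability $\rho^{1/3}$.

So the clear radius grows from $R$ to $R+L/8$, except with conditional probability at most
$$(\log R)^C\exp(-c\sqrt{\log R}).$$
In the meantime no cooperator can reach $B(R/2)$.

Doubling the radius takes $O(\log^5R)$ such steps. The failure probabilities of all subsequent steps are therefore summable, and their sum tends to zero as the initial radius tends to infinity.

For any $R$, there is almost surely an integer $t\ge2$ for which $B(R)\times(t-2,t]$ contains no decision at all. Start the construction at the first such time. If no step fails, every bounded set eventually stays free of cooperators. Letting $R\to\infty$ completes the proof. ∎

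## 4 Mean-field Investigations

In a well-mixed population the fraction $f$ of cooperators obeys $\dot f=\zeta g(f)-f$. For $\alpha_1=0$ and $\alpha_2=1/2$ we have $g(f)=3f^2-2f^3$, and a stable cooperative majority exists for all $\zeta>8/9$. Theorem 1 shows that our spatial model loses this state at every finite density.

For the remaining responses in (2), a local mean-field approximation does give persistence. We say that cooperation *persists* if $\inf_{t\ge0}\mathbb E\,q(0,t)>0$ when all initial decisions are cooperative.

**Theorem 2.** *Consider the model of Sect. 2.1 with response (2).*

1. *If $\alpha_1\le1/4$ and $\alpha_2\le1/2$, cooperation dies out in every bounded region for all $\lambda>0$ and all $\zeta<1$.*
2. *If $\alpha_1>1/4$ or $\alpha_2>1/2$, there is $\zeta_0<1$ such that, for every $\zeta>\zeta_0$, cooperation persists when $\lambda$ is large enough.*

Part 2 is a block argument of the kind used in [10]. The integral condition in its proof is familiar from deterministic invasion models [22].

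*Proof.* In case 1, $g$ is bounded above by the conformist response with parameters $(\alpha_1,1/2)$. So Theorem 1 applies.

In case 2, we first find a continuous, strictly increasing $G\le g$ with $G(0)=0$, a number $\zeta_0<1$, and a level $u\in(0,\zeta_0G(1)]$ such that
$$W(u):=\int_0^u(\zeta_0G)^{-1}(r)\,dr<u^2/2 .\tag{14}$$

If $\alpha_1>1/4$, then $g'(0)>1$ and $g>0$ on $(0,1]$. We take $G$ linear with slope above 1 near zero, $\zeta_0$ near 1, and $u$ small.

Otherwise $\alpha_1\le1/4$ and $\alpha_2>1/2$. Let $G$ be the response with $\alpha_2$ replaced by $\alpha=\min(\alpha_2,3/4)$. Then $\int_0^1G=(2+\alpha)/5>1/2$. Since $W(\zeta_0)=\zeta_0(1-\int_0^1G)$, inequality (14) holds for $u=\zeta_0$ near 1.

Let $\bar K(x)$ be $\int K(x,\tau)\,d\tau$, normalized to integral one. Among functions supported in $B(R)$ with $0\le\varphi\le\zeta_0G(1)$, minimize
$$\int W(\varphi)-\tfrac12\int\varphi\,(\bar K*\varphi).$$
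A minimizer exists, because $W$ is convex and the convolution is a compact operator on $L^2(B(R))$. By (14), the value at $u\mathbf 1_{B(R)}$ is negative for large $R$, so the minimizer is nonzero. Its first-order condition gives $\varphi\le\zeta_0G(\psi)$, where $\psi=\bar K*\varphi$.

Fix $\zeta>\zeta_0$ and put $\chi=\bar K*(\zeta G(\psi))$. Then $\chi\ge(\zeta/\zeta_0)\psi$. Also $\chi>0$ on the compact support of $\psi$, because $\bar K$ is positive near zero. Hence, for some $\varepsilon>0$,
$$\chi\ge\psi+2\varepsilon\quad\text{on the support of }\psi.\tag{15}$$

Give each decision an independent uniform mark $U$, and let it cooperate if $U\le\zeta g(q)$. Let $w(t)$ be a path in $\mathbb R^d$. We say that the population *carries* $w$ at time $t$ if every decision $(x,t')$ with
$$t-2<t'\le t,\qquad U\le\zeta G\big(\psi(x-w(t'))\big)$$
is cooperative. Initially every path is carried.

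Suppose $w$ is carried at time $t$ and has sufficiently small speed. The law of large numbers and uniform continuity give
$$q(x,t')\ge\chi(x-w(t'))-\varepsilon$$
for all $t<t'\le t+1$ and all $x-w(t')$ in the support of $\psi$. This holds on an event that depends on positions and marks in a region of fixed size, and whose probability tends to one as $\lambda\to\infty$. By (15), $w$ is then carried at time $t+1$.

Use paths that move from $ie_1$ to $(i\pm1)e_1$ in a fixed long time and rest during the last two time units. The corresponding events define an oriented percolation on $\mathbb Z\times\mathbb N$. Its range of dependence is fixed, and its bonds are open with probability tending to one.

For large $\lambda$ it dominates an independent percolation with parameter close to one [23]. Every bond is then open and connected to time zero with probability at least $1/2$. Along such a bond, $q\ge\psi(\cdot-w(t))$. Translation invariance gives $\inf_t\mathbb E\,q(0,t)>0$. ∎

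## 5 Conclusions

In our isotropic spatial model, no amount of conformity protects cooperation against a positive fraction of best responses. The bistability of the mean-field equation is lost at every density, however weak the payoff pressure is.

Within the family (2), the responses that can never sustain cooperation form exactly the rectangle $\alpha_1\le1/4$, $\alpha_2\le1/2$. The linear voter model is its corner. To leave the rectangle, agents must either give a lone cooperator more than proportional weight or break ties toward cooperation. For $\alpha_1\le1/4$, this confirms in our model the threshold $\alpha_2=1/2$ proposed in [1].

The results have limits. Theorem 2 gives persistence only at high density, and does not assert a cooperative majority. The proof of Theorem 1 needs continuous rotations and translations, so it covers neither one dimension nor the square lattice simulated in [1].
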